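# Greedy Generative Forests Can Learn Every Fixed Junta Distribution on the Hypercube from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative forest intersects the partitions of several trees and is trained by greedy single-feature splits. Its original guarantee concerns the training sample and needs a weak learning assumption. We prove generalization without that assumption for a standard hard case of greedy induction: a fixed, arbitrary distribution on $k$ binary features, hidden among $d-k$ independent uniform ones, as $d\to\infty$.

Two trees, grown one after the other and then pruned, learn every such distribution from polynomially many samples. In total variation they are at least as accurate as the histogram that is told the relevant features. If the target has leap at least two, as parities do, then a single greedy generative tree, any average of such trees, and a greedy forest of stumps all need $e^{\Omega(d)}$ samples.

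We also find how large the forest must grow when it has $T$ trees, the first $T-1$ of which are grown separately. For a generic target of leap $\ell\ge2$ and a large enough polynomial sample, our procedure succeeds with $d^{\alpha}$ splits if $\alpha>\lceil(\ell-1)/(T-1)\rceil$ and fails if $\alpha$ is below this value. The pruned forest has constant size, yet no greedy run with $o(d)$ splits learns such a target.

## 1 Introduction

Trees remain serious competitors to neural networks on tabular data, both for prediction and for generation. They are almost always trained greedily, and greedy training has a blind spot. If several columns are dependent but each looks like noise, no single split reveals anything. In regression, Tan, Klusowski and Balasubramanian [18] proved that greedy trees and random forests then need a sample exponential in the dimension.

The *generative forests* of Nock and Guillame-Bert [14] combine trees by intersecting their partitions, so that few splits create many cells. The convergence theorem for their algorithm, GF.Boost, concerns the training sample and assumes that every split has a fixed advantage. They leave open generalization, the choice of model size, and pruning.

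The number of cells does not by itself explain a statistical advantage. With $m$ observations of $d$ binary features, at most $m$ cells contain data, and a single tree with at most $md+1$ leaves represents the same generator. The question is whether intersection changes what greedy search can *find*.

**In this paper**, we show that it does, by an exponential margin. Our targets are *juntas*: a fixed distribution on $k$ binary features, with all other features independent and uniform. Two greedy trees learn every junta from polynomially many samples (Theorem 5.1). For generic juntas we determine the exponent of the number of splits that our procedure needs, and adding trees divides this exponent (Theorem 5.4). Single trees, averages of trees and stumps all fail on targets of leap at least two (Theorem 5.5). Table 1 gives an example.

| Model | Splits grown | Samples |
|---|---|---|
| One greedy tree, an average of greedy trees, or greedy stumps | any number | $e^{\Omega(d)}$ are necessary |
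| Any greedy forest | $o(d)$ | no number suffices |
| Algorithm 1, two trees | $d^{\ell-1+\epsilon}$ | $d^{2(\ell-1)+O(\epsilon)}$ suffice |
| Algorithm 1, $\ell$ trees | $d^{1+\epsilon}$ | $d^{2(\ell-1)+O(\epsilon)}$ suffice |

*Table 1: learning the density $1+\beta x_1\cdots x_\ell$ on $\{-1,1\}^d$, for fixed $\ell\ge2$ and $0<|\beta|\le1$.*

The mechanism is overfitting. A tree that sees no signal fits noise, and a few of its leaves then fix all but one of the features of an interaction. These leaves are too light to improve that tree. But the root of the next tree intersects all of them, detects the missing feature, and splits the whole domain on it. Afterwards the overfitted part can be discarded.

With two trees, our growth phase is a run of GF.Boost. With more, the first trees are grown separately on disjoint blocks of data. In both cases the last tree is grown after the others; we do not prove an upper bound for the interleaved schedule implemented in [14]. The proofs are in the Appendix.

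## 2 Related work

Tree-based density models include density estimation trees [16], generative trees [13] and adversarial random forests [19], the last of which averages its trees. The analyses in [13, 14] follow Kearns and Mansour [12] in assuming weak learning. Recent guarantees for greedy density partitions likewise assume that the remaining error is visible to a single split [4, 17].

Supervised guarantees for greedy trees use sufficient impurity decrease [10], monotonicity [7] or smoothed inputs [9]. Other work reaches hidden interactions by changing the splitting criterion [6] or by reweighting examples [15] or features [5]. We keep the original criterion and reweight nothing.

The closest work is [18]. On uniform binary inputs, it shows that CART and random forests need exponentially many samples for sparse functions without the merged-staircase property [1], that is, of leap at least two. Our lower bounds adapt its coupling argument. The leap comes from [2], where $d^{\ell-1}$ appears, up to logarithms, as the conjectured number of steps of online gradient descent at leap $\ell\ge2$. Growing too much and then pruning goes back to CART [8].

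Exhaustive search learns a fixed junta distribution from $O(\log d)$ samples [3]. Our subject is what greedy induction can do, and we do not claim that our sample exponent is optimal.

## 3 Basic definitions

Let $\mathcal X=\{-1,1\}^d$ with uniform measure $\mathsf U$, and write $x^S=\prod_{i\in S}x_i$. A *subcube* fixes some features and leaves the others *free*. "Whp" means with probability tending to one as $d\to\infty$.

**Targets.** Let $K$ be an unknown set of $k$ *relevant* features and $\mu$ a non-uniform law on $\{-1,1\}^K$. Under the target $\mathsf P$, the relevant features have law $\mu$, and the others are uniform and independent of everything else. Both $k$ and $\mu$ are fixed. The density
$$g=\frac{d\mathsf P}{d\mathsf U}=\sum_{S\subseteq K}\hat g(S)x^S$$
may vanish in places, so deterministic dependences are allowed. We observe $m$ independent rows from $\mathsf P$, with empirical measure $\mathsf R$.

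A *pattern* is a subcube that fixes only relevant features. The pattern $\bar C$ of a subcube $C$ is obtained by releasing its irrelevant features.

**Definition 3.1.** The *degree* $\deg C$ of a subcube is the least size of a nonempty set $S$ of free features with $\int_Cx^S\,d\mathsf P\ne0$. It is $\infty$ if $g$ is constant on $C$, and $\deg\emptyset=\infty$. A free feature $j$ is *biased* in $C$ if $\int_C x_j\,d\mathsf P\neq0$. The *order* $\ell$ of the target is the largest finite degree of a subcube.

Note that $\deg C=\deg\bar C$, and that only relevant features can be biased.

**Definition 3.2.** The *leap* of the target is
$$\lambda=\max_A\ \min\{|S\setminus A|:\ \hat g(S)\ne0,\ S\not\subseteq A\},$$
where $A$ ranges over the subsets of $K$ for which the inner set is nonempty. The target is *generic* if, for every nonempty family of nonempty sets $S$ with $\hat g(S)\ne0$, all signed sums of their coefficients are nonzero.

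This is the max-min form of the leap of [2]. On a pattern that fixes $A$, the coefficient of $x^{S'}$ in $g$ is a signed sum of the $\hat g(S)$ with $S\setminus A=S'$. Hence $1\le\lambda\le\ell\le k$, and $\lambda=\ell$ for generic targets. The densities in Table 1 are generic.

**Forests.** The *cells* of a forest are the nonempty intersections of one leaf from each tree. Its generator $\mathsf G$ chooses a cell $C$ with probability $\mathsf R(C)$ and returns a uniform point of $C$ [14].

**Loss functions.** Fix $\psi:[0,\infty)\to\mathbb R$ that is continuous, strictly convex, and $C^2$ on $(0,\infty)$. Training increases $\sum_C\mathsf U(C)\,\psi(\mathsf R(C)/\mathsf U(C))$. The criterion of [14], with prior $\pi\in(0,1)$ and Bayes risk $\Phi$, corresponds to
$$\psi(t)=-(\pi t+1-\pi)\,\Phi\!\left(\frac{\pi t}{\pi t+1-\pi}\right).$$
The log, square and Matusita losses meet our assumptions.

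The *gain* of splitting a leaf on feature $i$ is the sum, over the cells $C$ of that leaf in which $i$ is free, of
$$\Delta(C,i)=\mathsf U(C)\left[\frac{\psi(h+a)+\psi(h-a)}2-\psi(h)\right],\qquad h=\frac{\mathsf R(C)}{\mathsf U(C)},\quad a=\frac{\int_Cx_i\,d\mathsf R}{\mathsf U(C)}.\tag{1}$$
This term is nonnegative and strictly increasing in $|a|$.

**Definition 3.3.** A *greedy run* is a sequence of splits, each maximizing the gain among the features free in its leaf. The leaf, and the rows and sub-forest used to compute the gain, are selected by a rule that may look only at independent randomness, the shapes of the trees, and which rows lie in which nodes. Ties between features are broken by a uniformly random order, drawn independently for each tree.

GF.Boost with exact maximization is a greedy run, whether it proceeds by levels or takes the heaviest leaf.

## 4 Generative forests: growing and pruning

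For $T\ge2$ trees of depth $D$, put
$$M=2^{(T-1)D},\qquad \theta=\frac1{M\sqrt{\ln d}}.$$

> **Algorithm 1.** Grow-and-Prune$(T,D)$
>
> **Step 1.** Divide the rows into $T-1$ blocks whose sizes differ by at most one. For each $t<T$, grow a complete greedy tree $\Upsilon_t$ of depth $D$ on block $t$, as a one-tree forest.
>
> **Step 2.** Using all rows, grow a complete greedy tree $\Upsilon_T$ of depth $D$, with gains computed in the forest $\{\Upsilon_1,\dots,\Upsilon_T\}$.
>
> **Step 3.** In every tree, remove each split whose gain was below $\theta$ when it was made, together with everything under it.
>
> **Return** the generator $\mathsf G$ of the pruned forest, using all rows.

For $T=2$ there is one block, and Steps 1 and 2 are GF.Boost with the trees taken in turn. Step 3 applies the usual minimum impurity decrease rule, but only after growth has ended. Only cells that contain data contribute to (1), so the algorithm uses $O(TDmd)$ arithmetic operations and evaluations of $\psi$.

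## 5 Learning generative forests without a weak learning assumption

We study the following regime, in which the algorithm grows $d^{\alpha+o(1)}$ splits:

**(H)** $\quad T\ge2$ is fixed, $\quad D/\log_2d\to\alpha\in(0,\infty)$, $\quad m\ge M^2\ln^3d$.

**Generalization.** Let $\hat\mu$ be the empirical law of the relevant features. It is the estimate of an oracle that knows $K$, and $\mathbb E\,\mathrm{TV}(\mu,\hat\mu)\le\frac12\sqrt{2^k/m}$.

**Theorem 5.1.** *Let the target be a fixed junta of order $\ell$. Assume (H) and*
$$\alpha>\left\lceil\frac{\ell-1}{T-1}\right\rceil .$$
*Then the following hold whp.*

1. *The pruned forest uses only relevant features, and $g$ is constant on each of its at most $2^k$ cells.*
2. *$\mathrm{TV}(\mathsf P,\mathsf G)\le\mathrm{TV}(\mu,\hat\mu)$.*
3. *$|\mathsf G(x)-\mathsf P(x)|\le o(1)\,\mathsf P(x)$, uniformly in $x$. This also holds without Step 3 if $\Upsilon_T$ is stopped at depth $k$.*

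With two trees, the depth can be set without knowing anything about the target.

**Corollary 5.2.** *Let $m=\lceil d^{\beta}\rceil$ for a fixed $\beta>0$. Take $T=2$ and $D=\lfloor\frac12\log_2(m/\ln^3d)\rfloor$. The conclusions of Theorem 5.1 hold for every fixed junta of order $\ell<1+\beta/2$.*

Since $g$ takes finitely many values, part 3 implies that imputing missing entries by maximizing $\mathsf G$ returns a true conditional mode. Treating a binary label as a missing feature therefore gives a Bayes-optimal classifier for any fixed noisy junta on uniform inputs.

**Exploration.** The main step is a statement about a single overfitted tree. It must hold at the last level, because a feature that becomes biased higher up is split on by the same tree before the next tree can see it.

**Proposition 5.3.** *Assume (H), let $t<T$, and let $b$ be an integer with $0\le b<\alpha$. Whp, for every leaf $\rho$ of the pruned tree $t$ and every pattern $\sigma$ with $\deg(\rho\cap\sigma)<\infty$, the unpruned tree $\Upsilon_t$ has a leaf $u\subseteq\rho$ with*
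$$\deg(\bar u\cap\sigma)\le\max\{1,\ \deg(\rho\cap\sigma)-b\}.$$

Each of the first $T-1$ trees thus lowers the degree by $b$, and intersection adds these reductions. A cell of degree one is visible to the last tree.

**The right size.** Fix a maximizer $A$ in Definition 3.2 and a set $S_*\not\subseteq A$ with $\delta_*:=|\hat g(S_*)|>0$.

**Theorem 5.4.** *Let the target be a fixed junta of leap $\lambda\ge2$. Assume (H) and $\alpha<\lceil(\lambda-1)/(T-1)\rceil$. Then whp the output of Algorithm 1 satisfies $\mathrm{TV}(\mathsf P,\mathsf G)\ge\delta_*/2$.*

For generic targets, the thresholds in Theorems 5.1 and 5.4 coincide.

**Limits of simpler models.** The last result applies beyond Algorithm 1.

**Theorem 5.5.** *Let the target be a fixed junta of leap $\lambda\ge2$.*

1. *For every $m$, a greedy run of at most $J$ splits, however it is pruned, has $\mathrm{TV}(\mathsf P,\mathsf G)\ge\delta_*/2$ with probability at least $1-kJ/(d-k)$.*
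2. *There is $c>0$ such that, for large $d$ and $m\le e^{cd}$, we have $\mathbb E\,\mathrm{TV}(\mathsf P,\mathsf G)\ge\delta_*/4$ in each of the following cases.*
   - *$\mathsf G$ is the average of any prescribed number of one-tree generators. Each tree is grown greedily on all rows, or on a resample whose indices are independent of the data, and is cut back to an arbitrary subtree containing the root.*
   - *$\mathsf G$ is the generator of a greedy run that grows only stumps and is stopped at an arbitrary time.*

So for $T\ge\ell$ and $\lambda\ge2$, the $d^{1+\epsilon}$ splits of Theorem 5.1 are nearly optimal among all greedy runs. The final forest has at most $T2^k$ splits, but greedy training cannot reach it without first growing a much larger one.

## 6 Conclusion

On fixed binary juntas of leap at least two, intersecting trees brings the sample complexity of greedy training from exponential down to polynomial. The right size for training is polynomial in $d$, and the right size for the final generator is constant. A threshold on recorded gains takes the forest from the first size to the second.

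The proof uses the exact uniformity of the irrelevant features, and its constants depend on $\mu$. Continuous features, interleaved schedules and the best sample exponent remain open.

---

# Appendix

Write $L=\ln d$, and let $\mu_*$ be the smallest positive atom of $\mu$. Constants and asymptotic notation may depend on the fixed parameters, but not on $m$. We always take $d$ large.

A pattern $\rho$ is *null* if $\mathsf P(\rho)=0$, *active* if $\deg\rho=1$, and *quiet* otherwise.

We use Hoeffding's inequality [11]: a sum of $n$ values in $[-1,1]$, drawn independently or without replacement, deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2n)}$.

## I What pruning keeps

Let $\eta^2=C_0/(ML)$. Let $\mathcal E$ be the event that
$$|\mathsf R'(C)-\mathsf P(C)|\le\eta\,\mathsf P(C)\tag{2}$$
for every subcube $C$ fixing at most $(T-1)D+k+1$ features, both for $\mathsf R'=\mathsf R$ and for the empirical measure $\mathsf R'$ of each block.

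**Lemma A.** *For a large enough constant $C_0$, the event $\mathcal E$ holds whp. On $\mathcal E$, every node of a pruned tree is a pattern. Its split is kept if and only if some feature is biased in one of the cells used to compute its gain. In that case its splitting feature is biased in one of these cells.*

*Proof.* Subcubes of probability zero contain no rows. Every other subcube in (2) has probability at least $\mu_*2^{-k-1}/M$, so its expected count is at least $cML^3$. By the multiplicative Chernoff bound, (2) fails for it with probability at most $2e^{-cC_0L^2/3}$. There are $e^{O(L^2)}$ such subcubes, which proves the first claim.

Work on $\mathcal E$. Let $C$ fix at most $(T-1)D+k$ features, and let $i$ be free in $C$. The numbers $h\pm a$ in (1) are within relative error $\eta$ of the averages of $g$ on the two halves of $C$. These averages lie in a finite set that depends only on $\mu$.

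If $i$ is not biased in $C$, the two averages are equal. If they are zero, then $\Delta(C,i)=0$. Otherwise Taylor's theorem gives $\Delta(C,i)=O(\eta^2)\,\mathsf U(C)$. If $i$ is biased, the averages differ, so continuity and strict convexity give $\Delta(C,i)\ge c\,\mathsf U(C)\ge c2^{-k}/M$.

Consider a node that is a pattern. A feature biased in none of its cells has gain $O(1/(ML))<\theta$. A feature biased in some cell has gain at least $c2^{-k}/M>\theta$. Biased features are relevant, so the children of a kept split are again patterns. Induction from the root completes the proof. ∎

In particular, on $\mathcal E$ the leaves of the first $T-1$ pruned trees are null or quiet.

## II Proof of Proposition 5.3

We work with tree $t$ and its block of rows, and we condition on its tie-breaking order. The constants below depend on this order only through its restriction to $K$, so they can be taken uniform. Fix $\epsilon\in(0,1/10]$ with
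$$b(1+15\epsilon)<\alpha,$$
and fix an integer $r$ with $6\cdot2^{-r/2}\le\epsilon/2$.

### II.1 The state of a node

For a subcube $u$, let $n_u$ be its number of rows, and $n_u(y)$ the number of them whose relevant part is $y$. For a free feature $i$, let $\Sigma_i(u)$ be the sum of column $i$ over these rows. We call the numbers $n_u(y)$ and $\Sigma_i(u)$ the *counts* of $u$. Put
$$z_i(u)=\frac{\Sigma_i(u)}{\sqrt{n_uL}},\qquad Z(u)=\max\{|z_i(u)|:\ i\notin K,\ i\text{ free in }u\},$$
with $z_i(u)=0$ if $n_u=0$. By (1), the tree splits $u$ on a free feature with the largest $|z_i(u)|$.

Suppose $\rho=\bar u$ is not null, and let $\mu_\rho$ be $\mu$ conditioned on $\rho$. Let $V_\rho$ be the space of mean-zero functions in $L^2(\mu_\rho)$. The *residual* $\xi(u)\in V_\rho$ is defined by
$$n_u(y)=n_u\,\mu_\rho(y)\left(1+\sqrt{L/n_u}\;\xi(u)(y)\right).\tag{3}$$
If $\rho$ is quiet and $j\in K$ is free, then $x_j$ is a unit vector of $V_\rho$, and
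$$z_j(u)=\langle\xi(u),x_j\rangle,\qquad |z_j(u)|\le\|\xi(u)\|.\tag{4}$$

Call $u$ *calm* if $\bar u$ is quiet, $\|\xi(u)\|\le\epsilon$, and $\|\xi(u)\|<Z(u)\le6$. By (4), a calm node is split on an irrelevant feature.

We also use the *blind tree* under a node, which always splits on the best irrelevant feature. It depends only on the irrelevant columns.

The data in a node consist of several *components*: the relevant parts of the rows, taken together, and each free irrelevant column. Call these data *shuffled* if the counts are fixed and the components are arranged over the rows independently and uniformly at random.

**Lemma B.** *Condition on all nodes of depth at most $s$, with their sets of row indices and their counts. Then the data in the nodes of depth $s$ are independent and shuffled. The same holds for a blind tree.*

*Proof.* At the root, the rows are i.i.d. and the components are independent, so conditioning on the counts makes the data shuffled.

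At a shuffled node, the splitting feature is determined by the counts. Condition on its column, which fixes the row sets of the children. The remaining components stay independent, and each is uniform among its compatible arrangements. Conditioning each component on its contents in the two children makes its two parts independent and uniformly arranged. Induct on $s$. ∎

### II.2 Sampling without replacement

Formula (3) defines a residual for any urn whose colours have a fixed reference law $p$ with finite support. A column of signs is an urn with $p$ uniform on two colours, and its residual is $x\mapsto zx$.

**Lemma C.** *Draw $n'$ of the $n$ items of an urn without replacement. Primes refer to the drawn items.*

1. *For a column of signs, $\Pr\big[|z'-\sqrt{n'/n}\,z|\ge x\big]\le2d^{-x^2/2}$.*
2. *Suppose $n\ge L^2$ and $|n'-n/2|\le4\sqrt{nL}$. For fixed $\delta>0$, uniformly over bounded residuals $\xi$ and bounded mean-zero functions $a$,*
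$$\Pr\big[\|\xi'-a\|\le\delta\big]\ge d^{-\|a-\xi/\sqrt2\|^2-o(1)}.$$
3. *Suppose a shuffled node of depth at most $D$ has at least $L^2$ rows, has $Z\le8$, and is split on an irrelevant feature. Each child has $Z\ge1-\epsilon$ with probability at least $1-\exp(-d^{\epsilon/2})$.*

*Proof.* Part 1 is Hoeffding's inequality.

For part 2, let $\phi=n'/n=1/2+o(1)$, let $q$ be the number of colours, and let $n_y$ be the number of items of colour $y$. The drawn counts are independent $\mathrm{Bin}(n_y,\phi)$ variables conditioned on having sum $n'$. The conditioning event has probability $O(n^{-1/2})$. For $|x-\phi n_y|=O(\sqrt{nL})=o(n)$, Stirling's formula gives
$$\Pr[\mathrm{Bin}(n_y,\phi)=x]\ge\frac c{\sqrt n}\exp\left(-(1+o(1))\frac{(x-\phi n_y)^2}{2\phi(1-\phi)n_y}\right).\tag{5}$$
A count vector $(x_y)$ with sum $n'$ and bounded residual $\xi'$ satisfies
$$x_y-\phi n_y=p(y)\sqrt{n'L}\,\big(\xi'-\sqrt\phi\,\xi\big)(y).$$
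Its probability is therefore at least $cn^{-(q-1)/2}d^{-\|\xi'-\xi/\sqrt2\|^2-o(1)}$. At least $cn^{(q-1)/2}$ count vectors have $\|\xi'-a\|\le L^{-1/2}$. Summing over them proves part 2.

For part 3, the bound $Z\le8$ gives $|n'-n/2|\le4\sqrt{nL}$. Apply part 2 to each remaining irrelevant column, with $\delta=\epsilon/2$ and target $z/\sqrt2\pm(1-\epsilon/2)$, choosing the sign to agree with that of $z$. Each column then has $|z'|\ge1-\epsilon$ with probability at least $d^{-(1-\epsilon/2)^2-o(1)}$. There are at least $d/2$ such columns, and they are independent. ∎

### II.3 Noise selects a prescribed feature at a prescribed depth

**Lemma D.** *Let $\rho$ be a quiet pattern and $j\in K$ a feature free in $\rho$. There is a tree of patterns $\tau_{\rho,j}$, rooted at $\rho$ and independent of $d$ and $m$, with two properties.*

1. *Each of its non-null leaves is quiet and fixes $j$.*
2. *Let $u$ be a shuffled calm node with pattern $\rho$ and $n_u\ge d^{\alpha/2}$, and let $\nu$ be a non-null node of $\tau_{\rho,j}$. Descend from $u$ along $r$ right edges and then along the left and right turns that lead to $\nu$ in $\tau_{\rho,j}$, assuming this stays within depth $D$. With probability at least $d^{-1-15\epsilon}$, the node reached has pattern $\nu$, has at least $2^{-r-2}\mu_*n_u$ rows, and is calm if $\nu$ is a leaf.*

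*Proof.* **Choosing a target residual.** Put $\Lambda=\sqrt2+2\epsilon$. Call a free feature $i\in K$ a *twin* of $j$ if $|\langle x_i,x_j\rangle|=1$ in $V_\rho$; this includes $j$ itself. Choose $\kappa>0$ so that $2\kappa$ is smaller than $\epsilon$, than $\sqrt{\mu_*}/2$, and than $1-|\langle x_i,x_j\rangle|$ for every free relevant feature $i$ that is not a twin.

Let $v$ be a subcube with pattern $\rho$, residual $\xi$ and $n_v\ge L^2$, and put $\gamma=\sqrt{L/n_v}$. For a pattern $\nu\subseteq\rho$ and a relevant feature $i$ free in $\nu$,
$$\Sigma_i(v\cap\nu)/n_v=\mathbb E_{\mu_\rho}[x_i1_\nu]+\gamma\,\mathbb E_{\mu_\rho}[\xi x_i1_\nu].\tag{6}$$
The comparison of $|\Sigma_i|$ with $|\Sigma_{i'}|$ is decided by the signs of $\Sigma_i\pm\Sigma_{i'}$. After division by $n_v$, each of these has the form $a+\gamma B(\xi)$, where the constant $a$ and the linear form $B$ on $V_\rho$ come from a fixed finite list.

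Choose a closed ball $\mathcal B\subset V_\rho$, with centre $a_r$ and radius $0<\delta\le\epsilon/r$, that lies within distance $\kappa$ of $\Lambda x_j$ and avoids the kernel of every nonzero form in the list. For $\xi\in\mathcal B$ and large $d$, the sign of $a+\gamma B(\xi)$ is that of $a$ if $a\ne0$. Otherwise it is the constant sign, possibly zero, of $B$ on $\mathcal B$. So the best relevant feature in $v\cap\nu$ depends only on $\nu$.

Define $\tau_{\rho,j}$ by splitting the root, and then every active node, on this best relevant feature. By (4) and the choice of $\kappa$, the root is split on a twin of $j$. Hence $x_j$ is almost surely constant in each non-null leaf. If $j$ were free in such a leaf, the leaf would be active. This proves property 1.

**The irrelevant columns.** Let $u=u_0,u_1,\dots,u_r$ be the rightmost path of the blind tree under $u$. If an irrelevant feature $i$ is free in $u_s$, then $u_s$ is also the node obtained after deleting $i$ from the candidates. The path obtained after this deletion is independent of column $i$.

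Lemma C.1 and a union bound over $i$ and $s$ therefore give, whp,
$$Z(u_s)\le6\sqrt{n_{u_s}/n_u}+\sqrt2+\epsilon/4\le8\qquad(1\le s\le r).$$
On this event each step halves the number of rows, up to the error allowed in Lemma C.2. Together with Lemma C.3, this shows that whp
$$Z(u_s)\ge1-\epsilon\quad(1\le s\le r),\qquad Z(u_r)\le\sqrt2+\epsilon,\qquad n_{u_r}\ge2^{-r-1}n_u.\tag{7}$$

**The relevant columns.** Condition on irrelevant columns that satisfy these bounds. The relevant contents of $u_1,\dots,u_r$ are then successive draws without replacement. Put $a_0=\xi(u)$ and
$$a_s=(1-3\epsilon)\,2^{-(r-1-s)/2}\,x_j\qquad(1\le s<r).$$
The increments $e_s=\|a_s-a_{s-1}/\sqrt2\|$ satisfy
$$e_1\le\epsilon,\qquad \sum_{1<s<r}e_s^2=\sum_{1<s<r}\frac{\|a_s\|^2}4\le\frac12,\qquad e_r\le\frac1{\sqrt2}+5\epsilon .$$
Since $\delta\le\epsilon/r$ and $\epsilon\le1/10$, we get $\sum_s(e_s+\delta)^2\le1+13\epsilon$. Applying Lemma C.2 at each step shows that, with probability at least $d^{-1-13\epsilon-o(1)}$,
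$$\|\xi(u_s)-a_s\|\le\delta\qquad(1\le s\le r).$$

On this event, $\|\xi(u_s)\|<1-\epsilon\le Z(u_s)$ for $1\le s<r$. Since $u_0$ is calm, (4) shows that the greedy tree follows the blind path for $r$ steps.

Let $v$ be the greedy descendant of $u$ along $r$ right edges. We have shown that, with probability at least $d^{-1-14\epsilon}$, it satisfies
$$\bar v=\rho,\qquad\xi(v)\in\mathcal B,\qquad1-\epsilon\le Z(v)\le\sqrt2+\epsilon,\qquad n_v\ge2^{-r-1}n_u.\tag{8}$$

**Below $v$.** Condition on $v$, its rows and its counts, and assume (8). By Lemma B its data are shuffled. For a non-null pattern $\nu\subseteq\rho$, the rows of $v\cap\nu$ are determined by the relevant component. They form a fraction $\phi=\mu_\rho(\nu)+o(1)\ge\mu_*-o(1)$ of the rows of $v$.

Apply Lemma C.1 with $x=2$ to every irrelevant column, and with $x=\sqrt{\mu_*}/4$ to a column that attains $Z(v)$. Whp, for all such $\nu$,
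$$\sqrt{\mu_*}/2\le Z(v\cap\nu)\le6.\tag{9}$$

At $v$ we have $|z_j(v)|\ge\Lambda-\kappa>Z(v)$, so a relevant feature is chosen. If $\nu$ is active, (6) gives a relevant sum of order $n_v$ in $v\cap\nu$, whereas (9) bounds every irrelevant sum by $6\sqrt{n_vL}$. So the greedy tree under $v$ begins with $\tau_{\rho,j}$.

Finally, let $\nu$ be a non-null leaf of $\tau_{\rho,j}$. Write $\xi=\xi(v)$ and $\xi_\nu=\mathbb E_{\mu_\nu}\xi$. From (3),
$$\xi(v\cap\nu)=\sqrt\phi\;\frac{\xi-\xi_\nu}{1+\gamma\xi_\nu}.$$
Since $x_j$ is constant on $\nu$,
$$\|\xi(v\cap\nu)\|^2=(1+o(1))\,\mu_\rho(\nu)\operatorname{Var}_{\mu_\nu}(\xi-\Lambda x_j)\le(1+o(1))\,\kappa^2.$$
By (9) and the choice of $\kappa$, the node $v\cap\nu$ is calm. ∎

### II.4 Calm nodes are plentiful

**Lemma E.** *Fix a quiet pattern $\rho$ and an integer $D_0\ge0$. Whp, if $\rho$ is a node of $\Upsilon_t$, then at least $2^{D-D_0-k-1}$ of its descendants at depth $D-D_0$ are calm, have pattern $\rho$, and contain at least $2^D$ rows.*

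*Proof.* Grow a greedy tree from $\rho$ on the rows that it contains. This is the actual subtree whenever $\rho$ is a node. Condition on the indices of these rows. Their number is whp at least $c4^DL^3$, and they are i.i.d. from $\mathsf P(\cdot\mid\rho)$.

Fix a sequence of at most $D$ left and right turns, and let $u_0=\rho,u_1,\dots$ be the corresponding blind path. We check four properties along it.

- **Upper bound on $Z$.** Deleting one candidate at a time, as in Lemma D, and using Hoeffding's inequality gives $\Pr[Z(u_s)>6]\le2d^{-17}$.
- **Number of rows.** While $Z\le6$, we have $n_{u_{s+1}}\ge\frac12n_{u_s}\big(1-6\sqrt{L/n_{u_s}}\big)$. By induction, $n_{u_s}\ge2^{-s-1}n_\rho\ge2^D$, since the accumulated relative loss is $O(D\sqrt{L/2^D})=o(1)$.
- **Lower bound on $Z$.** At $u_0$, summing (5) with $\phi=1/2$ over $\sqrt{n_\rho}$ values shows that each irrelevant column independently has $|z_i|\ge1$ with probability at least $d^{-1/2-o(1)}$. So $Z(u_0)\ge1$ whp. Lemmas B and C.3 give $Z(u_s)\ge1-\epsilon$ at all later nodes, whp.
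- **Small residual.** The relevant component is independent of the blind path. Hoeffding's inequality for each atom gives $\Pr[\|\xi(u_s)\|>\epsilon]\le d^{-c}$.

Since $D=O(L)$, whp every node on the path is calm and has at least $2^D$ rows. The greedy path then equals the blind path.

The failure probability is $o(1)$, uniformly over the sequence of turns. By Markov's inequality, whp at least half of the paths to depth $D-D_0$ succeed. There are at least $2^{D-D_0-k}$ such paths. ∎

### II.5 Completing the proof

By Lemma A, it suffices to treat a fixed quiet pattern $\rho$ and a fixed pattern $\sigma$ with $\deg(\rho\cap\sigma)<\infty$. There are at most $9^k$ such pairs.

Let $S$ attain this degree, and put $f_*=\max\{1,|S|-b\}$. For a pattern $\nu\subseteq\rho$, let $f(\nu)$ be the number of elements of $S$ that are free in $\nu$, and let
$$I(\nu)=\int_{\nu\cap\sigma}x^S\,d\mathsf P.$$
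All of $S$ is free in $\sigma$. Thus $I(\nu)\ne0$ and $f(\nu)\ge1$ imply $\deg(\nu\cap\sigma)\le f(\nu)$.

We build a deterministic route in stages, starting from $\rho$. At a quiet pattern $\nu$ with $I(\nu)\ne0$ and $f(\nu)>f_*$, choose $j\in S$ free in $\nu$ and descend in $\tau_{\nu,j}$. Always move to a child with $I\ne0$, which exists because $I$ is additive. Stop the route as soon as $f=f_*$. This value cannot be skipped, since $f$ drops by at most one along an edge.

If a leaf is reached first, it is non-null. By Lemma D it is quiet and fixes $j$, and the next stage starts there. Each stage lowers $f$, so there are at most $b$ stages. The route ends at a pattern $\nu_*$ with $\deg(\nu_*\cap\sigma)\le f_*$.

Let $D_0$ be the number of edges in the route, plus $r$ for each stage. This is a constant. Consider a node at depth $D-D_0$ of the kind given by Lemma E. Apply Lemmas B and D once for each stage. Each stage loses only a constant factor in the number of rows, so the size hypothesis of Lemma D remains valid.

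It follows that the node has a descendant with pattern $\nu_*$ at depth exactly $D$, with probability at least $d^{-b(1+15\epsilon)}$. By Lemma B these events are conditionally independent for different nodes. They all fail with probability at most
$$o(1)+\exp\big(-2^{D-D_0-k-1}\,d^{-b(1+15\epsilon)}\big).$$
This tends to zero because $b(1+15\epsilon)<\alpha$. ∎

## III Proofs of Theorem 5.1 and Corollary 5.2

Let $b=\lceil(\ell-1)/(T-1)\rceil$. For each $t<T$ and each pair of patterns $(\rho,\sigma)$, designate the leftmost leaf of $\Upsilon_t$ that satisfies the conclusion of Proposition 5.3, if there is one. Let $F_t$ be the set of irrelevant features fixed in the designated leaves of tree $t$.

We have $|F_t|\le9^kD$. The sets $F_t$ are independent, and the law of each is invariant under permutations of the irrelevant features. So two of them meet with probability at most $(9^kD)^2/(d-k)$. Hence whp the $F_t$ are pairwise disjoint, $\mathcal E$ holds, and Proposition 5.3 holds for all $t<T$. We work on this event.

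By Lemma A, the pruned forest uses only relevant features. Suppose that $g$ is not constant on one of its cells,
$$\rho_1\cap\dots\cap\rho_{T-1}\cap\sigma,$$
where $\sigma$ is a leaf of the pruned last tree. This cell has degree at most $\ell$.

For $t=1,\dots,T-1$ in turn, apply Proposition 5.3 to $\rho_t$ and the pattern
$$\bar u_1\cap\dots\cap\bar u_{t-1}\cap\rho_{t+1}\cap\dots\cap\rho_{T-1}\cap\sigma,$$
and let $u_t$ be the designated leaf. Since $(T-1)b\ge\ell-1$, we obtain
$$\deg(\bar u_1\cap\dots\cap\bar u_{T-1}\cap\sigma)=1.$$

The leaves $u_t$ fix disjoint sets of irrelevant features. So $u_1\cap\dots\cap u_{T-1}\cap\sigma$ is nonempty and has degree one. It is one of the cells used to compute the gain at $\sigma$. By Lemma A the split at $\sigma$ is kept, a contradiction. This proves part 1.

Both $\mathsf P$ and $\mathsf G$ are now uniform within each cell, and the cells are patterns. Therefore
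$$\mathrm{TV}(\mathsf P,\mathsf G)=\tfrac12\sum_C|\mathsf P(C)-\mathsf R(C)|\le\mathrm{TV}(\mu,\hat\mu),$$
which is part 2. Dividing (2) by the number of points in the cell gives $|\mathsf G(x)-\mathsf P(x)|\le\eta\,\mathsf P(x)$.

The pruned last tree has depth at most $k$. So the unpruned forest with $\Upsilon_T$ stopped at depth $k$ refines the pruned forest. Its cells are covered by (2), and the same bound applies. This proves part 3.

The parameters of Corollary 5.2 satisfy (H) with $\alpha=\beta/2>\ell-1$, so the corollary follows. ∎

## IV Proofs of Theorems 5.4 and 5.5

Call the features in $H=K\setminus A$ *hidden*. By the choice of $A$, if $B\subseteq H$ and $|B|\le\lambda-1$, then $\hat g(S)=0$ for every $S\subseteq A\cup B$ that meets $B$. This gives the first of two facts.

**(F1)** Any $\lambda-1$ or fewer hidden features are jointly uniform and independent of all non-hidden features together.

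**(F2)** If the cells that fix a hidden feature have total mass $w$ under $\mathsf G$, then $2\,\mathrm{TV}(\mathsf P,\mathsf G)\ge\delta_*-w$.

Fact (F2) holds because $x^{S_*}$ has mean zero on every other cell, while $|\mathbb E_{\mathsf P}x^{S_*}|=\delta_*$. It also holds for an average of generators, with $w$ averaged.

The next lemma is the coupling of [18], extended to several features and to forests.

**Lemma F.** *Let $1\le b\le\lambda-1$. Let $F$ be one of the following sets:*

- *the first $J$ features on a branch of a separately grown greedy tree, where the branch is specified by a fixed sequence of turns or by the index of a row;*
- *the first $J$ distinct features used in a greedy run.*

*Then $\Pr[|F\cap H|\ge b]\le\big(kJ/(d-k)\big)^b$.*

*Proof.* For $B\subseteq H$ of size $b$, repeat the construction with the features of $H\setminus B$ deleted from the candidates, stopping if no candidate is left. Call the resulting set $F_B$.

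Deleting candidates that do not win changes no choice. So if $|F\cap H|\ge b$ and the first $b$ hidden features chosen form the set $B$, then $B\subseteq F_B$.

By (F1) and random tie-breaking, the law of $F_B$ is invariant under permutations of $B\cup K^c$. Since $|F_B|\le J$, we get $\Pr[B\subseteq F_B]\le(J/(d-k))^b$. Sum over the at most $k^b$ choices of $B$. ∎

*Proof of Theorem 5.4.* Put $b=\lceil(\lambda-1)/(T-1)\rceil$. By Lemma F, the probability that some leaf of the first $T-1$ trees fixes $b$ or more hidden features is at most
$$T2^D\left(\frac{kD}{d-k}\right)^b=d^{\alpha-b+o(1)}\to0.$$
Assume that there is no such leaf and that $\mathcal E$ holds.

Consider a node of any tree that fixes no hidden feature. Each cell used to compute its gain fixes at most $(T-1)(b-1)\le\lambda-2$ hidden features. By (F1), no hidden feature is biased in such a cell. By Lemma A and induction from the roots, the pruned forest contains no hidden feature. Now apply (F2) with $w=0$. ∎

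*Proof of Theorem 5.5.* Part 1 follows from Lemma F with $b=1$, together with (F2).

For part 2, put $\zeta=\delta_*/(8k)$ and $c=\zeta^2/16$. In both cases, $\mathsf G$ chooses a row index, and a tree if it is an average, independently of the data. It then returns a uniform point $Y$ of the cell containing that row $X$.

Call a cell *deep* if it fixes at least $\zeta d$ features. Given the trained model, let $w_1$ be the probability of choosing a deep cell. Let $w_2$ be the probability of choosing a cell that is not deep and fixes a hidden feature. Lemma F with $b=1$ and $J=\lceil\zeta d\rceil$ gives
$$\mathbb E\,w_2\le\delta_*/8+o(1).$$

Let $W$ be the set of points whose inner product with some training row is at least $\zeta d/2$. In a deep cell, $\langle X,Y\rangle$ is at least $\zeta d$ plus a sum of at most $d$ independent signs. Hoeffding's inequality gives $\mathsf G(W)\ge w_1-e^{-\zeta^2d/8}$. Since $\mathsf P\le2^k\mathsf U$, it also gives
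$$\mathsf P(W)\le2^km\,e^{-\zeta^2d/8}=o(1).$$

Thus $\mathrm{TV}(\mathsf P,\mathsf G)\ge w_1-o(1)$. By (F2), also $2\,\mathrm{TV}(\mathsf P,\mathsf G)\ge\delta_*-w_1-w_2$. Adding these inequalities and taking expectations yields
$$3\,\mathbb E\,\mathrm{TV}(\mathsf P,\mathsf G)\ge\tfrac78\delta_*-o(1),$$
and the right side exceeds $\tfrac34\delta_*$ for large $d$. ∎
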